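# An inexact interior-point method that solves semidefinite programs with fast operators and bounded solutions in $\tilde O(n^{\omega+2})$ expected bit operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider semidefinite programs with matrices of order $n$ and $m\le n^2$ variables, where the linear operator is accessed only through evaluations. The data are assumed to be integers bounded by $2^L$, where $L\ge\log_2 n$, and the optimality conditions are assumed to have a solution bounded by $2^L$. Neither strict feasibility nor full rank is required. We give a randomized inexact infeasible interior-point method that reaches accuracy $2^{-L}$. In expectation it uses $O((m+n)L\log n)$ evaluations and $(m+n)n^\omega L^{O(1)}$ further bit operations, where $n^\omega$ is the cost of a matrix product. Up to factors polynomial in $L$, the whole problem thus costs as much as $m$ conjugate gradient iterations on a single Newton system.

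If an evaluation is as cheap as a matrix product, the total is $n^{\omega+2}L^{O(1)}$. This covers any fixed number of Lyapunov or Kalman-Yakubovich-Popov inequalities with a common matrix variable, and the Lovász theta function. For $m=\Theta(n^2)$ the best earlier bound known to us with fast matrix multiplication is of order $n^{2\omega}+n^{9/2}$.

**Keywords:** Linear matrix inequalities; Inexact interior-point methods; Matrix-free computation; Bit complexity.

---

The matrix inequalities of control theory have matrices as variables. There are then $m=\Theta(n^2)$ unknowns, and the Schur complement in an interior-point method has $\Theta(n^4)$ entries, although the operator can be evaluated with a few matrix products. For this reason iterative equation solvers were used in [21] and [9]. Harju and Hansson [10] studied the limit points of an infeasible method, in which inexact directions need no projection. A polynomial bound on the number of outer iterations of an inexact infeasible method is given in [24]. These results leave open whether inexact directions can beat the best direct methods in the worst case, since conjugate gradients may need $m$ iterations for each of about $\sqrt n$ Newton systems per digit.

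Here we show that they can, when the operator is fast and a bounded solution exists. The table compares exponents of $n$ for $m=\Theta(n^2)$ and evaluations of cost $n^\omega$, with logarithmic factors suppressed. The last two columns use the bounds on $\omega$ in [1] and in the preprint [18].

| Method | Cost | $\omega=3$ | $\omega=2.372$ | $\omega\to 9/4$ |
|---|---|---|---|---|
| Cutting planes [15] | $n^6$ | 6 | 6 | 6 |
| One factorization per step [12] | $n^{2\omega+1/2}$ | 6.5 | 5.244 | 5 |
| Conjugate gradients in each step | $n^{\omega+5/2}$ | 5.5 | 4.872 | 4.75 |
| Inverse maintenance [11] | $n^{2\omega}+n^{9/2}$ | 6 | 4.744 | 4.5 |
| Theorem 3.5 | $n^{\omega+2}$ | 5 | 4.372 | 4.25 |

The first four rows count arithmetic operations and the last counts expected bit operations. The new bound is below the cost $n^{2\omega}$ of factorizing one Schur complement. The methods in [11] and [12] also apply to dense unstructured operators, for which we obtain no improvement. Other regimes, such as $m=\Theta(n)$, have recently been improved in [20] and [25].

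The proof has two parts. First, a scaling matrix can be kept fixed for $O(n)$ consecutive linear systems, and $O(\log n)$ scalings suffice per digit. Second, $O(n)$ systems with the same matrix, arriving one at a time, can be solved with as few operator evaluations as one system, up to a constant factor.

## 1 Optimization problem

Let $\mathbb S^n$, $n\ge2$, be the symmetric matrices of order $n$ with $\langle X,Y\rangle=\operatorname{Tr}(XY)$. We write $\|\cdot\|$ for the Euclidean and Frobenius norms and $\|\cdot\|_{\rm op}$ for the spectral norm. Let $\mathcal A(x)=\sum_{i=1}^m x_iF_i$ with $F_i\in\mathbb S^n$ and $1\le m\le n^2$, and let $\mathcal A^*$ be its adjoint. The problems to be solved are

$$\min\ \langle c,x\rangle\quad\text{s.t.}\quad \mathcal A(x)+M_0=S,\quad S\succeq0,$$

$$\max\ -\langle M_0,Z\rangle\quad\text{s.t.}\quad \mathcal A^*(Z)=c,\quad Z\succeq0 .$$

An *evaluation* returns $\mathcal A(x)$ or $\mathcal A^*(Z)$ exactly for an integer argument. Dyadic arguments are handled by scaling.

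Fix $\omega\in(2,3]$ such that two $n\times n$ matrices with $b$-bit integer entries can be multiplied in $n^\omega(b+\log n)^{O(1)}$ bit operations and $n^2(b+\log n)^{O(1)}$ bits of memory. Any $\omega$ above the exponent of matrix multiplication over $\mathbb C$ qualifies. Indeed, that exponent is the same over $\mathbb Q$, see Chapter 15 in [3], and a fixed rational bilinear algorithm can be applied recursively after clearing denominators.

### 1.1 Optimality conditions

The Karush-Kuhn-Tucker conditions are

$$\mathcal A(x)+M_0=S,\qquad \mathcal A^*(Z)=c,\qquad ZS=0,\qquad S,Z\succeq0. \tag{1}$$

**Assumption 1.1** An integer $L\ge\log_2n$ is given. The entries of $F_i$, $M_0$ and $c$ are integers of magnitude at most $2^L$, and (1) has a solution with $\|x^*\|,\|S^*\|,\|Z^*\|\le2^L$.

**Definition 1.2** A point $(x,S,Z)$ is an *$\epsilon$-solution* if $S\succ0$, $Z\succ0$ and each of

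$$\|\mathcal A(x)+M_0-S\|,\qquad\|\mathcal A^*(Z)-c\|,\qquad\langle S,Z\rangle,\qquad|\langle c,x-x^*\rangle| \tag{2}$$

is at most $\epsilon$.

We aim for $\epsilon=2^{-L}$. Higher accuracy is obtained by increasing $L$.

To avoid a rank assumption, let $\operatorname{mat}(x)$ be a square matrix of order $\lceil\sqrt m\,\rceil$ containing the entries of $x$, padded with zeros. Append to $\mathcal A(x)+M_0$ the diagonal block

$$\begin{bmatrix}2^{L+1}I&\operatorname{mat}(x)\\ \operatorname{mat}(x)^T&2^{L+1}I\end{bmatrix}.$$

The order grows by a factor of at most 3. At $x^*$ the new block lies between $2^LI$ and $3\cdot2^LI$, so the solution of (1) extends, with $Z^*$ padded by zeros. From now on all symbols refer to the enlarged problem. With $\rho=2^{L+3}$ it satisfies

$$\mathcal A^*\mathcal A\succeq I,\qquad S^*\preceq\tfrac\rho2I,\qquad Z^*\preceq\tfrac\rho2I. \tag{3}$$

The *truncation* of $(x,S,Z)$ consists of $x$ and the leading blocks of $S$ and $Z$ that belong to the original problem.

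## 2 Interior-point method

Background on central paths can be found in [23]. The inner iteration below is the Peaceman-Rachford splitting [17]. Splitting methods have been applied to barrier subproblems in [16], and projections have been alternated with rescalings in [4]. Iterates that satisfy the centering equation but not the linear equations, and the distance measure in Section 2.2, appear in [19].

### 2.1 Infeasible central path

For $\tau\in(0,1]$ let

$$M_\tau=(1-\tau)M_0+\tau\rho I,\qquad c_\tau=(1-\tau)c+\tau\rho\,\mathcal A^*(I),\qquad\nu=\tau\rho^2 .$$

Call $(S,Z)$ *$\tau$-feasible* if $S\in M_\tau+\operatorname{range}\mathcal A$ and $\mathcal A^*(Z)=c_\tau$. Two such pairs satisfy $\langle S-S',Z-Z'\rangle=0$, that is,

$$\langle S,Z'\rangle+\langle S',Z\rangle=\langle S,Z\rangle+\langle S',Z'\rangle. \tag{4}$$

The pair

$$S^\circ=(1-\tau)S^*+\tau\rho I,\qquad Z^\circ=(1-\tau)Z^*+\tau\rho I \tag{5}$$

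is $\tau$-feasible and positive definite. Since $\mathcal A$ is injective, the following point exists and is unique, see Chapter 10 in [23].

**Definition 2.1** The central point $(x_\tau,S_\tau,Z_\tau)$ is the solution of

$$\mathcal A(x)+M_\tau=S,\qquad\mathcal A^*(Z)=c_\tau,\qquad ZS=\nu I,\qquad S,Z\succ0 .$$

For $\tau=1$ it equals $(0,\rho I,\rho I)$.

### 2.2 Inexact steps with a fixed scaling

For a nonsingular scaling matrix $R$ define

$$\mathcal B(\xi)=R\mathcal A(\xi)R^T,\qquad H=\mathcal B^*\mathcal B,\qquad\hat M=RM_\tau R^T/\sqrt\nu,\qquad\hat c=c_\tau/\sqrt\nu .$$

The $m\times m$ matrix $H$ is the Schur complement. It is never formed. A product with $H$ takes two evaluations and four matrix products. The scaled central point $X=RS_\tau R^T/\sqrt\nu$ satisfies

$$X=\hat M+\mathcal B(x_\tau/\sqrt\nu),\qquad\mathcal B^*(X^{-1})=\hat c,\qquad Z_\tau=\sqrt\nu\,R^TX^{-1}R. \tag{6}$$

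**Definition 2.2** For $U,V\succ0$ let $\psi(U,V)=\operatorname{Tr}(UV^{-1})+\operatorname{Tr}(VU^{-1})-2n$. The distance from $R$ to the central point is $D(R,\tau)=\psi(I,X)$.

Thus $D(R,\tau)=\sum_i(\lambda_i+\lambda_i^{-1}-2)$, where $\lambda_i$ are the eigenvalues of $X$. The function $\psi$ is nonnegative and convex in each argument. The distance is used only in the analysis.

Let $\tau_{\min}=4^{-C_1L}$, $\delta=2^{-C_2L}$ and $\eta=2^{-C_3L}$. Here $C_1\le C_2\le C_3$ are sufficiently large absolute integers, chosen in this order. The sign $\approx$ means that the right side is computed with error at most $\eta$ in norm and stored with $O(L)$ bits after the binary point. Symmetric matrices are kept symmetric.

A *sweep* replaces $R$ by a new scaling $R^+$ as follows. Put $K=13n$ and $Y_0=0$. For $k=0,\dots,K-1$ compute $T_k$, $\xi_k$ and $Y_{k+1}$ such that

$$T_k\approx(Y_k^2+4I)^{1/2}, \tag{7}$$

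$$\|H\xi_k-\mathcal B^*(T_k-\hat M)+\hat c\|\le\eta, \tag{8}$$

$$Y_{k+1}\approx2\big(\hat M+\mathcal B(\xi_k)\big)-T_k. \tag{9}$$

Then set

$$R^+\approx\Big(\frac1{2K}\sum_{k=0}^{K-1}(T_k+Y_k)\Big)^{-1/2}R. \tag{10}$$

Condition (8) is an inexact solve with the usual reduced Newton matrix. This matrix stays the same throughout the sweep.

#### 2.2.1 Algorithm

1. Set $\tau=1$ and $R=I$.
2. Replace $\tau$ by $\tau/4$.
3. Perform $\lceil\log_4(54n)\rceil$ sweeps if $\tau>\tau_{\min}$, and $\lceil\log_4(27n/\delta)\rceil$ sweeps otherwise.
4. If $\tau>\tau_{\min}$, go to step 2.
5. Find $\xi$ with $\|H\xi-\mathcal B^*(I-\hat M)\|\le\eta$. Return the truncation of
$$x=\sqrt\nu\,\xi,\qquad S\approx\sqrt\nu\,(R^TR)^{-1},\qquad Z=\sqrt\nu\,R^TR .$$

All linear systems are solved by the method in Section 3.3. Since $\sqrt\nu$ is a power of two, their data are exact dyadic numbers.

## 3 Complexity

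The cost of the algorithm is now bounded, including all inner iterations and rounding errors. The two longer arguments are deferred to Sections 3.2–3.4.

### 3.1 Complexity of the inexact interior-point method

The first lemma uses the standard comparison with the pair (5) from the theory of infeasible methods, cf. [24].

**Lemma 3.1** For $\tau\in(0,1]$ the eigenvalues of $S_\tau$ and $Z_\tau$ lie in $[\nu/(2n\rho),\,2n\rho]$, and

$$\langle S_\tau,Z^*\rangle+\langle S^*,Z_\tau\rangle\le2n\nu. \tag{11}$$

Moreover, $D(R,\tau)\le1/2$ implies $D(R,\tau/4)\le9n$.

**Proof** By (3) and $\langle S^*,Z^*\rangle=0$,

$$\langle S^\circ,Z^\circ\rangle=\tau(1-\tau)\rho\operatorname{Tr}(S^*+Z^*)+\tau^2\rho^2n\le n\nu .$$

Hence (4) gives $\langle S_\tau,Z^\circ\rangle+\langle S^\circ,Z_\tau\rangle\le2n\nu$. Since $S^\circ\succeq S^*$ and $Z^\circ\succeq Z^*$, we get (11). Since $S^\circ,Z^\circ\succeq\tau\rho I$, we get $\operatorname{Tr}(S_\tau+Z_\tau)\le2n\rho$. Together with $Z_\tau S_\tau=\nu I$ this gives the eigenvalue bounds.

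Let $\sigma=\tau/4$. The pair $S'=(S_\tau+3S^*)/4$, $Z'=(Z_\tau+3Z^*)/4$ is $\sigma$-feasible, and $\langle S',Z'\rangle\le7n\nu/16$ by (11). By (4),

$$\langle S_\tau,Z_\sigma\rangle+\langle S_\sigma,Z_\tau\rangle\le4\big(\langle S',Z_\sigma\rangle+\langle S_\sigma,Z'\rangle\big)\le4\Big(\frac{7n\nu}{16}+\frac{n\nu}4\Big)=\frac{11n\nu}4 .$$

Let $X$ and $X'$ be the scaled central points for $\tau$ and $\sigma$. Multiplying by $2/\nu$ gives

$$\operatorname{Tr}(XX'^{-1})+\operatorname{Tr}(X'X^{-1})\le11n/2 .$$

If $D(R,\tau)\le1/2$, then $X\succeq I/2$ and $X^{-1}\succeq I/2$. Therefore $\operatorname{Tr}(X'+X'^{-1})\le11n$. ∎

**Lemma 3.2** Let $\tau\ge\tau_{\min}$ and $D(R,\tau)\le9n$. Then the eigenvalues of $R^TR$ and $H$ lie in $[2^{-O(L)},2^{O(L)}]$, with constants that depend only on $C_1$. If $C_3$ is large enough, the same holds for the matrices whose roots are taken in (7) and (10), all iterates of the sweep have norm $2^{O(L)}$, and

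$$D(R^+,\tau)\le\tfrac14D(R,\tau)+\tfrac12\delta .$$

**Proof** See Section 3.2.

**Lemma 3.3** Let $C\in\mathbb S^n$ have rational entries of $O(L)$ bits and eigenvalues in $[2^{-O(L)},2^{O(L)}]$. Then $C^{-1/2}$, $C^{1/2}$ and $C^{-1}$ can be computed with error $\eta$ in $n^\omega L^{O(1)}$ bit operations and $n^2L^{O(1)}$ bits of memory.

**Proof** It suffices to compute $C^{-1/2}$ to any accuracy $2^{-O(L)}$. Scale by a power of 4 so that $C\preceq I$, and run the Newton-Schulz iteration $V_0=I$, $V_{j+1}=V_j(3I-CV_j^2)/2$.

In exact arithmetic $V_j$ is a polynomial in $C$, and each eigenvalue $s$ of $C^{1/2}V_j$ is mapped to $s(3-s^2)/2\in[s,1]$. For $s\le1/2$ this multiplies $s$ by at least $11/8$. For $s\ge1/2$ it multiplies $1-s$ by at most $3/4$. Hence $O(L)$ steps suffice.

The exact iterates have norm $2^{O(L)}$, so one step amplifies a perturbation of norm at most 1 by at most $2^{O(L)}$. It is therefore enough to carry $O(L^2)$ bits. ∎

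**Lemma 3.4** Let $m\le n^2$, and let $b$ be an integer with $2^b\ge8(m+n)$. Let $H$ be a symmetric integer $m\times m$ matrix with $I\preceq H\preceq2^bI$. Suppose that $O(n)$ integer vectors $f$ with $\|f\|\le2^b$ arrive one at a time, each possibly depending on earlier answers. There is a randomized algorithm that answers each $f$ with a dyadic vector $\xi$, having entries of $O(b)$ bits, such that

$$\|H\xi-f\|\le2^{-b}.$$

In expectation the whole sequence takes $O(m+n)$ products of $H$ with vectors of $O(b)$-bit integers and $(m+n)n^\omega b^{O(1)}$ further bit operations. The memory used is $(m+n)n\,b^{O(1)}$ bits.

**Proof** See Section 3.3.

The main result can now be stated.

**Theorem 3.5** Under Assumption 1.1 the algorithm in Section 2.2.1 terminates with probability one, and its output is always a $2^{-L}$-solution. It uses

- an expected number $O((m+n)L\log n)$ of evaluations, on arguments with entries of $O(L)$ bits,
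- an expected number $(m+n)n^\omega L^{O(1)}$ of further bit operations,
- $(m+n)nL^{O(1)}$ bits of memory, apart from what the evaluations need.

**Proof** Initially $D(I,1)=0$. Suppose that $D\le1/2$ before step 2. By Lemma 3.1, $D\le9n$ after it. By Lemma 3.2 this bound is preserved by each sweep, and after $J$ sweeps

$$D\le9n\,4^{-J}+\tfrac23\delta .$$

So step 3 restores $D\le1/2$, and $D\le\delta$ holds when step 5 is reached.

Next consider the truncation of the exact central point. We bound the four quantities in (2).

- The primal residual is a block of $\tau(M_0-\rho I)$.
- The dual residual of the enlarged problem is $\tau(\rho\mathcal A^*(I)-c)$. The appended block of $S^*$ is at least $I$, so by (11) the appended block of $Z_\tau$ has trace at most $2n\nu$. Removing it changes the residual by at most $4n\nu$.
- Since $S_\tau$ is block diagonal, the truncated gap is at most $n\nu$.
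- We have $\langle c,x_\tau-x^*\rangle=\langle Z^*,S_\tau\rangle+\tau\langle Z^*,M_0-\rho I\rangle$, and (11) bounds the first term.

All four are at most $\tau2^{O(L)}$ with an absolute constant. Choose $C_1$ so that they are at most $2^{-L-1}$ for $\tau=\tau_{\min}$.

From $D\le\delta\le1/2$ we get $\|X-I\|^2\le2\delta$ and $\|X^{-1}-I\|^2\le2\delta$. By (6), the exact solution $\bar\xi$ of the system in step 5 satisfies $\|\mathcal B(\bar\xi-x_\tau/\sqrt\nu)\|\le\|I-X\|$. Hence (6) and the eigenvalue bounds in Lemma 3.2 give

$$\|x-x_\tau\|+\|S-S_\tau\|+\|Z-Z_\tau\|\le(\sqrt\delta+\eta)2^{O(L)},$$

with a constant that depends only on $C_1$. The quantities in (2) are $2^{O(L)}$-Lipschitz near the central point. By Lemma 3.1 the eigenvalues of $S_\tau$ and $Z_\tau$ are at least $2^{-O(L)}$. For $C_2$ large enough the output is therefore a $2^{-L}$-solution. Finally choose $C_3$ as in Lemma 3.2.

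It remains to count operations. There are $O(L\log n)$ sweeps, each with $13n$ systems that share one matrix $H$. Multiply $H$ and the right-hand sides by a common power of two of size $2^{O(L)}$, so that they become integral and $H\succeq I$. By Lemma 3.2 we can then apply Lemma 3.4 with some $b=O(L)$ such that $2^{-b}\le\eta$. The rest of a sweep consists of $O(n)$ evaluations, matrix products and applications of Lemma 3.3. The sum in (10) is accumulated as the sweep proceeds. Thus a sweep takes $O(m+n)$ evaluations and $(m+n)n^\omega L^{O(1)}$ further bit operations in expectation. Step 5 costs no more. ∎

Call the operator *fast* if an evaluation on $O(L)$-bit entries takes $n^\omega L^{O(1)}$ bit operations. Examples are operators with $O(n^\omega)$ nonzero coefficients, such as moment matrices, and operators consisting of a fixed number of Kalman-Yakubovich-Popov blocks

$$P\mapsto\begin{bmatrix}A_i^TP+PA_i&PB_i\\ B_i^TP&0\end{bmatrix}.$$

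**Corollary 3.6** If the operator is fast and Assumption 1.1 holds, then a $2^{-L}$-solution is found in $n^{\omega+2}L^{O(1)}$ expected bit operations. In particular:

(a) The Lovász theta function of a graph on $n$ vertices can be computed with error $\epsilon\le1/2$ in $n^{\omega+2}\log^{O(1)}(n/\epsilon)$ expected bit operations.

(b) Let a fixed number of integer $n\times n$ matrices $A_i$ with entries bounded by $2^L$ be given, where $L\ge\log_2n$. Suppose some $P\succeq I$ with $\|P\|\le2^L$ satisfies $A_i^TP+PA_i\preceq-I$ for all $i$. Then a rational $P\succ0$ with $A_i^TP+PA_i\prec0$ for all $i$ is found in $n^{\omega+2}L^{O(1)}$ expected bit operations.

**Proof** The first claim follows from Theorem 3.5 and $m\le n^2$.

For (a), minimize $t$ subject to $tI+\sum_{ij}x_{ij}(e_ie_j^T+e_je_i^T)-\mathbf 1\mathbf 1^T\succeq0$, where the sum is over the edges. This problem and its dual are strictly feasible, so (1) is solvable. At a solution $t\le n$ and $\operatorname{Tr}Z=1$, so all entries of the solution are $O(n)$.

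For (b), take $c=0$ and the blocks $P-I$ and $-A_i^TP-PA_i-I$. Assumption 1.1 holds with $Z^*=0$ once $L$ is multiplied by a constant. A primal residual of norm less than 1 gives the strict inequalities. ∎

**Remark** A linear system $Fx=f$ in $n^2$ unknowns is equivalent to the inequality

$$\begin{bmatrix}0&\operatorname{mat}(Fx-f)\\ \operatorname{mat}(Fx-f)^T&0\end{bmatrix}\succeq0$$

of order $2n$. An exponent below 4 in the first claim of Corollary 3.6 would thus give a subquadratic high-accuracy solver for general sparse linear systems. None is known, see [2] and [14]. In the real-number model a single linear system already requires $\Omega(m)$ matrix-vector products [5]. No lower bound in the bit model is claimed here.

**Remark** The result concerns worst-case complexity. The solver uses multiprecision integers, and no attempt has been made to optimize the constants or the power of $L$.

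### 3.2 Proof of the sweep estimate

Here Lemma 3.2 is proved. Write $D=D(R,\tau)$. The constants in $2^{O(L)}$ depend only on $C_1$.

The eigenvalues of $X$ lie in $[1/(11n),11n]$. By Lemma 3.1 those of $S_\tau/\sqrt\nu$ lie in $[2^{-O(L)},2^{O(L)}]$. Hence the singular values of $R$ lie in such a range too. By (3) and the bound on the data, so do the eigenvalues of $H$.

For $T\in\mathbb S^n$ let $\xi$ be the exact solution of $H\xi=\mathcal B^*(T-\hat M)-\hat c$, and put

$$S'=\hat M+\mathcal B(\xi),\qquad Z'=T-S',\qquad\Phi(T)=S'-Z'.$$

The linear part of $\Phi$ is the reflection in the range of $\mathcal B$, so $\Phi$ is an isometry. Put $\bar T_k=(Y_k^2+4I)^{1/2}$, where $Y_k$ is the computed iterate. Then (7)–(9) give

$$\|Y_{k+1}-\Phi(\bar T_k)\|\le e:=2\eta+2\eta/\sqrt{\lambda_{\min}(H)}\le\eta2^{O(L)}. \tag{12}$$

Take $C_3$ so large that $Ke\le1$.

We have $\mathcal B^*(Z')=\hat c$. By (6), $S'-X$ is in the range of $\mathcal B$ and $Z'-X^{-1}$ is in the kernel of $\mathcal B^*$. These two matrices are orthogonal, so their sum and difference have equal norm. With $Y^*=X-X^{-1}$ this reads

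$$\|\Phi(T)-Y^*\|=\|T-X-X^{-1}\|. \tag{13}$$

Let $U_k=(\bar T_k+Y_k)/2\succ0$. Since $\bar T_k$ commutes with $Y_k$ and $\bar T_k^2-Y_k^2=4I$, we have

$$\bar T_k=U_k+U_k^{-1},\qquad Y_k=U_k-U_k^{-1}.$$

Also $\langle U_k-X,U_k^{-1}-X^{-1}\rangle=-\psi(U_k,X)$. The identity $\|u+v\|^2=\|u-v\|^2+4\langle u,v\rangle$ and (13) now give

$$\|\Phi(\bar T_k)-Y^*\|^2=\|Y_k-Y^*\|^2-4\psi(U_k,X). \tag{14}$$

Put $d_i=\lambda_i+\lambda_i^{-1}-2$ for the eigenvalues $\lambda_i$ of $X$. Then

$$\|Y_0-Y^*\|^2=\sum_id_i(d_i+4)\le D(D+4)\le(11n)^2. \tag{15}$$

By (12), (14) and (15), $\|Y_k-Y^*\|\le12n$ for all $k\le K$. Consequently

$$\|Y_{k+1}-Y^*\|^2\le\|Y_k-Y^*\|^2-4\psi(U_k,X)+25ne .$$

Sum over $k$ and let $\bar U$ be the mean of $U_0,\dots,U_{K-1}$. Convexity and $D+4\le13n=K$ give

$$\psi(\bar U,X)\le\frac{D(D+4)}{4K}+7ne\le\frac D4+7ne. \tag{16}$$

For $R'=\bar U^{-1/2}R$ the scaled central point is $\bar U^{-1/2}X\bar U^{-1/2}$. Hence $D(R',\tau)=\psi(\bar U,X)$.

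It remains to compare $R^+$ with $R'$. Since $\|Y_k\|\le23n$, the eigenvalues of each $U_k$, and hence of $\bar U$, lie in $[1/(24n),24n]$. The mean in (10) differs from $\bar U$ by at most $\eta/2$. Together with (8), this proves the remaining size bounds in the lemma.

The function $t^{-1/2}$ is $n^{O(1)}$-Lipschitz on $[1/(48n),\infty)$, and the same constant applies to symmetric matrices in the Frobenius norm. Therefore $R^+=(I+\Gamma)R'$ with $\|\Gamma\|\le\eta2^{O(L)}$. Replacing $R'$ by $R^+$ multiplies the traces of the scaled central point and of its inverse by at most $(1-\|\Gamma\|)^{-2}$. These traces are $O(n)$, so (16) yields

$$D(R^+,\tau)\le D/4+\eta2^{O(L)}.$$

The last term is at most $\delta/2$ for $C_3$ large enough. ∎

### 3.3 Proof of the solver bound

Here Lemma 3.4 is proved. The solver is based on Dixon's lifting [6]. Its preparation phase in effect solves one system. That a single system can be solved at this bit cost is due to Kelner [14], and no novelty is claimed for it. The point is that each further right-hand side takes only $O(m/n+1)$ products. Baby steps and giant steps along a Krylov sequence are used in [13], and preprocessing for repeated solves modulo a prime is used in [7].

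**An integer matrix close to a multiple of $H$.** Put

$$\Lambda=2^{5b},\qquad\beta=2^{10b},\qquad g=\lceil7m/n\rceil+4,\qquad Q=\beta^g .$$

Draw $u_2,\dots,u_{2m}$ and $v_1,\dots,v_{m-1}$ independently and uniformly from $\{0,\dots,\Lambda-1\}$. Let $E$ be the Hankel matrix with entries $u_{i+j}$, with $v_i$ added in positions $(i,i+1)$ and $(i+1,i)$. Define

$$G=I+\beta E+\beta^2H .$$

Then $G$ is symmetric and $G\equiv I\pmod\beta$. Since $\|E\|_{\rm op}\le2m\Lambda\le2^{6b}/4$,

$$\tfrac12\beta^2I\preceq G\preceq2^{b+1}\beta^2I. \tag{17}$$

A product of $G$ with a vector of $O(b)$-bit integers takes one product with $H$ and, by fast convolution, $mb^{O(1)}$ bit operations.

Let $\Delta_i$ be the leading principal minor of $G$ of order $i$, with $\Delta_0=1$, and write $\Delta=\Delta_m$. These minors are odd integers in $[1,\beta^{3m}]$.

**Lemma 3.7** With probability at least $1/4$ it holds that $\gcd(\Delta_{m-1},\Delta)=1$.

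**Proof** See Section 3.4.

Assume for now that this event occurs. Define the integer-valued linear function

$$\phi(f)=\Delta\,e_m^TG^{-1}f,\qquad f\in\mathbb Z^m .$$

It induces a homomorphism $\mathbb Z^m/G\mathbb Z^m\to\mathbb Z/\Delta\mathbb Z$, which is onto because $\phi(e_m)=\Delta_{m-1}$. Both groups have $\Delta$ elements. Hence

$$\phi(f)\equiv0\pmod\Delta\quad\Longleftrightarrow\quad G^{-1}f\in\mathbb Z^m. \tag{18}$$

**Lifting.** Write an integer vector as $a=\sum_t\beta^ta_t$, where the entries of $a_t$ have magnitude less than $\beta$. Starting from $w_0=0$, compute

$$z_t=(w_t+a_t)\bmod\beta,\qquad w_{t+1}=(w_t+a_t-Gz_t)/\beta ,$$

with the entries of $z_t$ in $[0,\beta)$. The division is exact because $G\equiv I\pmod\beta$. By induction,

$$\sum_{j<t}\beta^ja_j=G\sum_{j<t}\beta^jz_j+\beta^tw_t. \tag{19}$$

Thus $t$ steps solve $Gy\equiv a\pmod{\beta^t}$. Moreover $\|w_{t+1}\|\le\|w_t\|/\beta+\sqrt m\,(1+\|G\|_{\rm op})$, so (17) gives $\|w_t\|\le\beta^3$ for all $t$. Each step is therefore one product with $G$ on numbers of $O(b)$ bits.

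**Preparation.** Perform $ng$ lifting steps for $a=e_m$. Store the vectors $r_0=e_m$ and $r_i=w_{ig}$, $1\le i\le n$. Define $\zeta_i=\sum_{j<g}\beta^jz_{ig+j}$, whose entries lie in $[0,Q)$. Only the last entry of each $\zeta_i$ is stored. By (19),

$$r_i=G\zeta_i+Qr_{i+1},\qquad0\le i<n. \tag{20}$$

It follows that $e_m=G\sum_{i<n}Q^i\zeta_i+Q^nr_n$. Multiply from the left by the integer row vector $\Delta f^TG^{-1}$ and use the symmetry of $G$. This gives

$$\phi(f)\equiv\Delta\sum_{i<n}Q^i\zeta_i^Tf\pmod{Q^n}\qquad\text{for all }f\in\mathbb Z^m. \tag{21}$$

For $f=e_m$ we obtain $\Delta_{m-1}/\Delta$ modulo $Q^n$. Since $Q^n>2\beta^{6m}$, rational reconstruction recovers this fraction in lowest terms, in time nearly linear in the length of $Q^n$ [22]. So $\Delta_{m-1}$ and $\Delta$ are known. We also compute $\Delta_{m-1}^{-1}$ modulo $\Delta$.

**Solving for a given $f$.** The idea is to subtract from $Q^2f$ a much smaller combination of the stored vectors, chosen so that the resulting system has an integer solution. That solution is short, so a few lifting steps find it.

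*Step 1.* Use $2g$ lifting steps to find $\tilde y$ with $G\tilde y\equiv f\pmod{Q^2}$. By (20),

$$\zeta_i^Tf\equiv(r_i-Qr_{i+1})^T\tilde y\pmod{Q^2}.$$

Since $|\zeta_i^Tf|\le\sqrt m\,Q2^b<Q^2/2$, this determines all $\zeta_i^Tf$. By (17), $|\phi(f)|\le\Delta<Q^n/2$, so (21) determines $\phi(f)$.

*Step 2.* Compute $\gamma=\Delta_{m-1}^{-1}Q^{n+1}\phi(f)\bmod\Delta$. Expand it as $\gamma=\sum_{i<n}\gamma_iQ^{n-1-i}$ with $0\le\gamma_i<Q$, and form

$$f'=\sum_{i<n}\gamma_ir_i .$$

By (20), $Q^i\phi(r_i)\equiv\Delta_{m-1}\pmod\Delta$. Hence

$$Q^{n-1}\phi(f')\equiv\Delta_{m-1}\gamma\equiv Q^{n+1}\phi(f)\pmod\Delta .$$

Since $\Delta$ is odd, (18) shows that $y=G^{-1}(Q^2f-f')$ is an integer vector. Since $g\ge5$,

$$\|f'\|/Q^2\le n\beta^3/Q\le2^{-b}/4. \tag{22}$$

*Step 3.* By (17) and (22), $\|y\|\le2^{b+2}Q^2/\beta^2<Q^2/2$. So $y$ is determined by $Gy\equiv-f'\pmod{Q^2}$, which is solved in $2g$ lifting steps. Put $\xi=\beta^2y/Q^2$. Then $\|\xi\|\le2^{b+2}$ and

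$$H\xi-f=-f'/Q^2-(\beta^{-2}I+\beta^{-1}E)\xi .$$

The last term has norm at most $2^{1-3b}$. Round $\xi$ to $O(b)$ bits per entry, with error at most $2^{-3b}$ in norm. As $b\ge3$, the final residual is at most $2^{-b}/4+2^{1-3b}+2^{-2b}\le2^{-b}$.

**Cost.** The preparation takes $ng=O(m+n)$ products with $H$ and $(m+n)mb^{O(1)}$ further bit operations.

A solve takes $4g$ products with $H$. The numbers $r_i^T\tilde y$ are obtained by multiplying the $(n+1)\times m$ matrix of stored vectors by the $m\times2g$ matrix of base-$\beta$ digits of $\tilde y$, and then propagating carries. In the same way $f'$ is obtained from the product of an $m\times n$ matrix and the $n\times g$ matrix of digits of the $\gamma_i$. All entries have $O(b)$ bits. Since $g=O(n)$ and $m\le gn$, both products split into $O(g)$ products of order $n$.

The remaining work is $gmb^{O(1)}$ bit operations on vectors and a constant number of operations on integers of $O(ngb)$ bits. So a solve takes $gn^\omega b^{O(1)}$ bit operations, and $O(n)$ solves meet the stated bounds. The stored vectors and digit matrices contain $O((m+n)n)$ numbers of $O(b)$ bits.

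Finally drop the assumption that the minors are coprime. The steps can still be carried out at the same cost, using the reduced fraction from the reconstruction, but the answer may be wrong. We therefore check each residual exactly with one more product. If the check fails, we draw a new $E$, prepare again and repeat the solve. The event in Lemma 3.7 does not depend on the right-hand sides, and once it occurs no check fails. The expected number of preparations is thus at most 4. ∎

### 3.4 Proof of coprime minors

Here Lemma 3.7 is proved. Random perturbations have been used to control the Smith form of an integer matrix in [8]. In our setting the perturbation must also be small and cheap to apply. Its Hankel part deals with small primes and its tridiagonal part with large ones.

The case $m=1$ is trivial. For $m\ge2$ let $N_i$ consist of the first $i$ rows and the first $i+1$ columns of $G$.

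It suffices that $N_{m-1}$ has full row rank modulo every odd prime $p$. Indeed, suppose that this holds and that $p$ divides $\Delta$. Then $G$ has rank $m-1$ modulo $p$. Its kernel is spanned by a vector $y$, and $y_m\ne0$ because $G$ is symmetric and its first $m-1$ rows are independent. The adjugate of $G$ is nonzero and symmetric, with columns in the kernel. So it equals $\kappa yy^T$ with $\kappa\ne0$, and $\Delta_{m-1}\equiv\kappa y_m^2\not\equiv0\pmod p$.

Each of the random variables takes a given residue modulo $p$ with probability at most $1/p+1/\Lambda$. Also, $\beta$ is invertible modulo every odd prime.

First let $3\le p\le\Lambda/(8m)$, and condition on all $v_i$. Fix a nonzero $y\in\mathbb F_p^{m-1}$ with last nonzero entry $y_s$. Entry $j$ of $y^TN_{m-1}$ equals $\beta y_su_{s+j}$ plus an expression that involves only variables $u_k$ with $k<s+j$. Reveal the $u_k$ in increasing order. All $m$ entries then vanish with probability at most

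$$(1/p+1/\Lambda)^m\le\exp(1/8)\,p^{-m}.$$

There are fewer than $p^{m-1}/(p-1)$ choices of $y$ up to scaling. So the probability of a rank deficiency for some such prime is at most

$$\exp(1/8)\sum_{k\ge3}\frac1{k(k-1)}=\tfrac12\exp(1/8)<0.57 .$$

Now call $p$ large if $p>\Lambda/(8m)$. Condition on all $u_k$ and reveal $v_1,v_2,\dots$ in order. Suppose that $N_{i-1}$ has full row rank modulo every large prime, which is vacuous for $i=1$. The leading $i\times i$ block $G_i$ of $G$ is determined before $v_i$ is revealed. Its determinant $\Delta_i$ has at most $30mb$ prime factors, and $N_i$ has full row rank modulo all other primes.

Let $p$ be a large prime factor of $\Delta_i$. The first $i-1$ rows of $G_i$ form $N_{i-1}$. Hence the left kernel of $G_i$ modulo $p$ is spanned by one vector $y$, with $y_i\ne0$. The matrix $N_i$ is rank deficient only if $y$ is orthogonal to its last column. In that column $v_i$ occurs only in entry $i$, with coefficient $\beta$, and no other $v_j$ occurs. So orthogonality fixes $v_i$ modulo $p$, which has probability at most $9m/\Lambda$.

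Summing over the prime factors and over $i$, the probability of a deficiency for some large prime is at most $270m^3b/2^{5b}\le1/8$. The total failure probability is less than $0.57+1/8<3/4$. ∎
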